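# Initial and Final Models of Container Functors in Matching Logic: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucanu associates with every container functor $X\mapsto\sum_{a\in A}X^{B[a]}$ on sets a matching logic theory of its initial algebra and one of its final coalgebra. He proves that each model yields an initial algebra, respectively a final coalgebra, for the shapes and positions as interpreted in that model, and that models with the intended shapes and positions exist. We give a simpler proof, for arbitrary sets of shapes and positions. The two universal properties are verified directly, by one well-founded recursion and one bisimulation. The transfinite construction of a standard model is replaced by a term model, in which application just forms terms, apart from a few exceptions. The same model handles Lucanu's parameter specifications, including nested data types.

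## 1 Introduction

Lists, trees, streams and behaviours of automata share one description. One chooses a set $A$ of shapes and a set $B[a]$ of positions for each shape, and takes the initial algebra or the final coalgebra of
$$F\,X=\sum_{a\in A}X^{B[a]}.$$
Can these structures be pinned down by axioms in matching logic (ML) [10]?

Chen, Lucanu and Roşu treated term algebras in [4], and examples of inductive and coinductive types in [5]. For arbitrary $A$ and $B$, Lucanu [8] defines theories $\Gamma^\mu_F$ and $\Gamma^\nu_F$. A model $M$ interprets the shapes and positions, so it determines a functor $F_M$. His main result is the following [8, Theorems 4.4, 4.15 and B.2].

**Main Theorem.** *Let $F$ be a container functor on sets.*

1. *The algebra extracted from any model $M$ of $\Gamma^\mu_F$ is an initial $F_M$-algebra.*
2. *The coalgebra extracted from any model $M$ of $\Gamma^\nu_F$ is a final $F_M$-coalgebra.*
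3. *The theory $\Gamma_F=\Gamma^\mu_F\cup\Gamma^\nu_F$ has a model whose shapes and positions are, up to bijection, those of $F$.*

The proof in [8] is the only one we know. For the first two parts, it compares the model with external sets of trees, using a transfinite iteration in one case and a representation of trees by paths in the other. For the third, it closes a carrier under all functions on position sets, in stages up to an uncountable regular cardinal. The constructor then acquires unwanted values, which a descent on stages excludes from the greatest fixpoint.

We prove the same theorem, for the same theories, without these steps:

- **Initiality** is an instance of well-founded recursion (Theorem 4.2).
- **Finality** is equivalent to two of the axioms, given the others (Theorem 4.3). The key observation is that the states reached along equal paths form a bisimulation.
- **Existence** needs only finite terms over a suitable set of atoms (Theorem 5.1). The axioms never demand a representative for a function whose values lie outside the data type, so we supply none. Evaluation at one fixed argument shows that no other term represents such a function by accident. The constructor then has no unwanted values on the representatives.

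The term model also accommodates the parameter specifications of [8], where it avoids a further analysis of nine cases (Theorem 6.2).

The general tools are classical. Recursion over a well-founded coalgebra goes back to Osius [9] and Taylor [13]; see also [2]. Lemma 2.2 is standard coalgebra [11], and paths in arbitrary coalgebras are used in [3]. Term models are familiar in ML [4, 10], and a compositional approach to models of sorted ML is developed in [6]. From [8] we keep the argument for Lemma 4.1, the view of a set of paths as a coalgebra, and the ideas of starting from an external final coalgebra and of recognising representatives of functions by their domains. No result of [8] is assumed.

Sections 2 and 3 fix the background and state the axioms. Section 4 proves parts 1 and 2 of the Main Theorem, and Section 5 proves part 3. Section 6 adds parameters, and Section 7 gives an example.

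## 2 Container Functors and Bisimulations

The functor $F$ acts on maps by $Fh\,(a,g)=(a,h\circ g)$. We identify functions with their graphs, so $FS\subseteq FX$ whenever $S\subseteq X$. An *algebra* is a map $FY\to Y$, a *coalgebra* is a map $C\to FC$, and morphisms are maps commuting with these. The initial algebra is called the *W-type* and the final coalgebra the *M-type* [1].

We use three textbook results.

- *Knaster–Tarski* [12]. A monotone operator $\Phi$ on a powerset has a least fixpoint, which is included in every $S$ with $\Phi(S)\subseteq S$. It has a greatest fixpoint, which is the union of all $S$ with $S\subseteq\Phi(S)$.
- *Well-founded recursion.* If every non-empty subset of $X$ has a $\prec$-minimal element, then an equation giving $k(x)$ in terms of $x$ and the values $k(y)$ for $y\prec x$ has exactly one solution $k$ on $X$.
- *Existence of M-types.* Every container functor on sets has a final coalgebra $\zeta:Z\to FZ$ [1, 3], and $\zeta$ is a bijection [7]. This is not used in Section 4.

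**Definition 2.1.** The elements of a coalgebra $\delta:C\to FC$ are its *states*. If $\delta(s)=(a,g)$, then $\mathrm{sh}(s)=a$ is the *shape* of $s$, and $s_b=g(b)$ is its *child* at $b\in B[a]$. A *bisimulation* between two coalgebras is a relation under which related states $s,t$ have the same shape and have related children $s_b,t_b$ at every position $b$. We write $s\sim t$, and call the states *bisimilar*, if some bisimulation relates them.

**Lemma 2.2.** *A coalgebra $U$ is final iff both of the following hold:*

(a) *bisimilar states of $U$ are equal;*

(b) *every state of every coalgebra is bisimilar to a state of $U$.*

*Proof.* Directly from the definition, bisimulations are closed under converses, composites and unions, and a map is a morphism iff its graph is a bisimulation.

Assume (a) and (b), and let $C$ be a coalgebra. Each state of $C$ is bisimilar to exactly one state of $U$. So the bisimulation $\sim$ between $C$ and $U$ is the graph of a morphism. It includes the graph of every morphism $C\to U$, which gives uniqueness.

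Conversely, let $U$ be final. The morphisms into $U$ give (b). A bisimulation on $U$ is itself a coalgebra, in which $(x,y)$ has shape $\mathrm{sh}(x)$ and children $(x_b,y_b)$. Its two projections are morphisms into $U$, so they coincide. This gives (a). ∎

## 3 The Matching Logic Theories

An *ML model* is a non-empty set $M$ with an application $\cdot:M\times M\to\mathcal P(M)$ and a subset of $M$ for each symbol. Patterns denote subsets of $M$. Element variables denote singletons, and set variables denote arbitrary subsets. Juxtaposition is application, extended to subsets by unions. The connectives are the Boolean operations, $\exists$ is union, and $\mu,\nu$ are least and greatest fixpoints. We identify a singleton with its element.

An axiom holds if it denotes $M$ under all valuations, so a free set variable ranges over all subsets of $M$. The axiom (Definedness), $\forall x.\ \mathit{def}\;x$, makes equality and membership definable with their usual meaning [5]. Each axiom of [8, Definition 4.1] is therefore an ordinary statement about $M$, and we give it in that form.

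The *inhabitants* of $s$ are the elements of $\mathit{inh}\;s$. A pattern *is a sort* if it denotes a single inhabitant of $\mathit{Sort}$.

### 3.1 The Base Theory

The theory $\Gamma_0$ consists of (Definedness) and the following.

- $\mathit{Sort}$ is a sort.
- The pairing $\langle x,y\rangle\equiv\mathit{pair}\;x\;y$ is an injective function $M\times M\to M$.
- For sorts $s,t$, $\mathit{Pair}\;s\;t$ is a sort. Its inhabitants are the pairs of an inhabitant of $s$ and one of $t$, and on them $\mathit{fst},\mathit{snd}$ are the projections.
- $\mathit{iniMor}$ denotes one element, whose application to every element is empty.
- $\mathsf A$ is a sort, and so is $\mathsf B[a]\equiv\mathit{depOf}\;\mathsf B\;a$ for each inhabitant $a$ of $\mathsf A$.

**Notation for models.** Let $A_M$ and $B_M[a]$ be the sets of inhabitants of $\mathsf A$ and $\mathsf B[a]$, and let $F_M$ be the functor of this container.

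For $a\in A_M$ and $S\subseteq M$, define the set $\mathit{Fun}_a(S)$ of *codes* as follows. If $B_M[a]=\emptyset$, it is $\{\mathit{iniMor}\}$. Otherwise it consists of the $f$ such that $f\cdot b$ is a single element of $S$ for $b\in B_M[a]$, and
$$f\cdot x=\emptyset\qquad\text{for all }x\notin B_M[a].$$
This set is the value of the pattern $X^{B[a]}$ of [8] at $X=S$. A code $f$ represents the function $|f|:B_M[a]\to S$, $b\mapsto f\cdot b$.

Both theories below contain $\Gamma_0$ and the axiom

- (Functional) For $a\in A_M$ and $f\in\mathit{Fun}_a(M)$, the pattern $\mathit{cons}\,\langle a,f\rangle$ denotes one element, written $c(a,f)$.

The pattern $\exists a{:}\mathsf A.\ \mathit{cons}\,\langle a,X^{\mathsf B[a]}\rangle$ then denotes the monotone operator
$$\Phi(S)=\{c(a,f)\mid a\in A_M,\ f\in\mathit{Fun}_a(S)\}.$$

### 3.2 The Theory of the Initial Algebra

The theory $\Gamma^\mu_F$ declares the symbol $\mu F$ to be a sort. We write $L$ for its set of inhabitants. The remaining axioms are:

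- (No Confusion) The map $(a,f)\mapsto c(a,f)$ is injective.
- (No Junk) $L$ is the least fixpoint of $\Phi$.
- (Ext) If $f,f'\in\mathit{Fun}_a(L)$ and $|f|=|f'|$, then $f=f'$.
- (Tab) Let $a\in A_M$ and $R\subseteq M$. Suppose that for each $b\in B_M[a]$ there is exactly one $x$ with $\langle b,x\rangle\in R$, and that this $x$ lies in $L$. Then some $f\in\mathit{Fun}_a(L)$ has $\langle b,f\cdot b\rangle\in R$ for all $b\in B_M[a]$.

### 3.3 The Theory of the Final Coalgebra

The theory $\Gamma^\nu_F$ declares the symbol $\nu F$ to be a sort. We write $U$ for its set of inhabitants. Its first axioms are:

- (No Cojunk) $U$ is the greatest fixpoint of $\Phi$.
- (No Coconfusion.1–2) $\mathit{out}\;c(a,f)=a$ and $\mathit{nxt}\;c(a,f)=f$.

By Knaster–Tarski, $U$ is the largest $S$ with $S\subseteq\Phi(S)$. Each $x\in U$ is $c(a,f)$ for some $f\in\mathit{Fun}_a(U)$. So we obtain the *extracted coalgebra*
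$$\gamma:U\to F_MU,\qquad\gamma(x)=(\mathit{out}\;x,\ |\mathit{nxt}\;x|).$$
We use the notation of Definition 2.1 for it.

Next, $P\equiv\mathit{DepSum}\;\mathsf A\;\mathsf B$ is a sort, whose inhabitants are the $\langle a,b\rangle$ with $a\in A_M$ and $b\in B_M[a]$. Also $\mathit{List}\;P$ is a sort, whose inhabitants we call *paths*. Write $p*(a,b)$ for $\mathit{pcons}\;\langle a,b\rangle\;p$, where $\langle a,b\rangle$ inhabits $P$. The list axioms say that:

- $\mathit{pnil}$ is a single path, and so is $p*(a,b)$ for each path $p$;
- the operation $*$ is injective and never yields $\mathit{pnil}$;
- the paths form the least set containing $\mathit{pnil}$ and closed under $*$.

So induction and recursion on paths are available.

The last two axioms use four notations.

- $\mathit{bis}(R)$ is the set of $\langle x,y\rangle$ such that $x,y\in U$ have the same shape $a$ and $\langle x_b,y_b\rangle\in R$ for all $b\in B_M[a]$.
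- $\mathit{Tree}(T)$ is the conjunction of three conditions, in which $p$ ranges over paths and $a,a'$ over $A_M$:
  1. each $p$ has at most one $a$ with $\langle p,a\rangle\in T$;
  2. $\langle\mathit{pnil},a\rangle\in T$ for some $a$;
  3. if $\langle p,a\rangle\in T$ and $b\in B_M[a]$, then $\langle p*(a,b),a'\rangle\in T$ for some $a'$.
- $\mathit{Sub}(x)$ is the least set that contains $\langle\mathit{pnil},x\rangle$ and is closed under passing from $\langle p,y\rangle$ to $\langle p*(\mathrm{sh}(y),b),y_b\rangle$, for a path $p$, $y\in U$ and $b\in B_M[\mathrm{sh}(y)]$.
- $\mathit{Beh}(x,T)$ says that $\langle p,\mathrm{sh}(y)\rangle\in T$ for all paths $p$ and all $y\in U$ with $\langle p,y\rangle\in\mathit{Sub}(x)$.

The axioms are:

- (Bisimilarity) If $x,y\in U$ and $\langle x,y\rangle\in\nu R.\,\mathit{bis}(R)$, then $x=y$.
- (Realisation) For every $T\subseteq M$ with $\mathit{Tree}(T)$, some $x\in U$ satisfies $\mathit{Beh}(x,T)$.

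## 4 Capturing the Initial Algebra and the Final Coalgebra

### 4.1 The Initial Algebra

**Lemma 4.1.** *In a model of $\Gamma_0$, the axioms (Ext) and (Tab) both hold iff $f\mapsto|f|$ is a bijection $\mathit{Fun}_a(L)\to L^{B_M[a]}$ for every $a\in A_M$.*

*Proof.* (Ext) is injectivity. A set $R$ satisfying the premise of (Tab) determines a function $g:B_M[a]\to L$, and the conclusion says that $g=|f|$ for some $f$. Every $g$ is determined by some $R$, namely $\{\langle b,g(b)\rangle\mid b\in B_M[a]\}$. So (Tab) is surjectivity. ∎

In a model of $\Gamma^\mu_F$, the *extracted algebra* $\alpha:F_ML\to L$ is thus well defined by $\alpha(a,|f|)=c(a,f)$, and
$$\alpha(F_MS)=\Phi(S)\qquad\text{for all }S\subseteq L.\tag{1}$$

**Theorem 4.2.** *In every model $M$ of $\Gamma^\mu_F$, $(L,\alpha)$ is an initial $F_M$-algebra.*

*Proof.* The map $\alpha$ is injective by (No Confusion), and surjective by (1) with $S=L$. So each $x\in L$ is $\alpha(a,g)$ in exactly one way. Write $y\prec x$ if $y$ is a value of this $g$.

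Let $N\subseteq L$ have no $\prec$-minimal element. Then $L\setminus N$ is closed under $\alpha$, so $\Phi(L\setminus N)\subseteq L\setminus N$ by (1). Since $L$ is the least fixpoint, $N=\emptyset$. Hence $\prec$ is well-founded.

A map $k$ into an algebra $e:F_MY\to Y$ is a morphism iff $k(\alpha(a,g))=e(a,k\circ g)$ for all $(a,g)$. This is a recursion on $\prec$, so it has exactly one solution. ∎

**Remark.** The additional claim on heights in [8, Theorem 4.4] follows as well. Let $h$ be the isomorphism from the W-type $(W_M,\mathit{sup})$ to $(L,\alpha)$. The sets of trees of height at most $n$ are given by $W_0=\emptyset$ and $W_{n+1}=\mathit{sup}(F_MW_n)$. By (1), $h(W_{n+1})=\Phi(h(W_n))$, so $h(W_n)=\Phi^n(\emptyset)$.

### 4.2 The Final Coalgebra

**Theorem 4.3.** *Let $M$ satisfy the axioms of $\Gamma^\nu_F$, except possibly (Bisimilarity) and (Realisation). Then $(U,\gamma)$ is a final $F_M$-coalgebra iff these two axioms hold.*

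*Proof.* We show that the two axioms are conditions (a) and (b) of Lemma 2.2.

Under pairing, the sets $R\subseteq\mathit{bis}(R)$ are exactly the bisimulations on $U$. So (Bisimilarity) is (a), by Knaster–Tarski.

For a state $s$ of any $F_M$-coalgebra, define by recursion the state $s^p$ reached along the path $p$:
$$s^{\mathit{pnil}}=s,\qquad s^{p*(a,b)}=(s^p)_b\quad\text{if $s^p$ is defined and has shape $a$.}$$
Otherwise $s^{p*(a,b)}$ is undefined. For $x\in U$ these are the clauses generating $\mathit{Sub}(x)$, which therefore consists of the pairs $\langle p,x^p\rangle$. Thus $\mathit{Beh}(x,T)$ says that $\langle p,\mathrm{sh}(x^p)\rangle\in T$ whenever $x^p$ is defined.

*(Realisation) implies (b).* Given a state $s$, put
$$T=\{\langle p,\mathrm{sh}(s^p)\rangle\mid s^p\text{ is defined}\}.$$
Then $\mathit{Tree}(T)$ holds, so some $x\in U$ satisfies $\mathit{Beh}(x,T)$. Hence, whenever $x^p$ is defined, $s^p$ is defined and has the same shape $a$. Their children at $b$ are $x^{p*(a,b)}$ and $s^{p*(a,b)}$. So these pairs $(s^p,x^p)$ form a bisimulation, and $s\sim x$.

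*(b) implies (Realisation).* Assume $\mathit{Tree}(T)$. The pairs $\langle p,a\rangle\in T$, with $p$ a path and $a\in A_M$, form a coalgebra: $\langle p,a\rangle$ has shape $a$, and its child at $b$ is the unique state $\langle p*(a,b),a'\rangle$. Take $x\in U$ bisimilar to the state with first component $\mathit{pnil}$. By induction on $p$, each defined $x^p$ is bisimilar to a state $\langle p,a\rangle$. Then $a=\mathrm{sh}(x^p)$, so $\mathit{Beh}(x,T)$ holds. ∎

## 5 A Standard Model of Finite Terms

Let $\zeta:Z\to FZ$ be the final coalgebra. Let $W\subseteq Z$ be the least fixpoint of $Y\mapsto\zeta^{-1}(FY)$, that is, the set of well-founded trees.

**The carrier.** The set of *atoms* is the disjoint union of:

- the symbols of $\Gamma_F$ other than $\mathit{iniMor}$;
- the set $A$ of shapes;
- the set $\bigcup_aB[a]$ of positions;
- the set of *function atoms*, which are the empty function and all functions $B[a]\to Z$ with $a\in A$.

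Let $M$ be the set of finite terms freely generated from the atoms by one binary operation $(u\;x)$. Omitted brackets associate to the left, and $\langle x,y\rangle$ is the term $\mathit{pair}\;x\;y$. We represent $z\in Z$ by the term
$$\hat z=\mathit{cons}\,\langle a,g\rangle,\qquad\text{where }\zeta(z)=(a,g).$$
The map $z\mapsto\hat z$ is injective. We write $\hat Y$ for the image of $Y\subseteq Z$.

**The interpretation.** Define $\mathrm{In}(s)\subseteq M$ by recursion on the term $s$:

| $s$ | $\mathrm{In}(s)$ |
|---|---|
| $\mathit{Sort}$ | $M$ |
| $\mathit{Pair}\;t\;t'$ | the $\langle x,y\rangle$ with $x\in\mathrm{In}(t)$, $y\in\mathrm{In}(t')$ |
| $\mathsf A$ | $A$ |
| $\mathit{depOf}\;\mathsf B\;a$, for $a\in A$ | $B[a]$ |
| $P=\mathit{DepSum}\;\mathsf A\;\mathsf B$ | the $\langle a,b\rangle$ with $a\in A$, $b\in B[a]$ |
| $\mathit{List}\;P$ | the terms built from $\mathit{pnil}$ by $p\mapsto\mathit{pcons}\;q\;p$, with $q\in\mathrm{In}(P)$ |
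| $\mu F$ | $\hat W$ |
| $\nu F$ | $\hat Z$ |
| any other term | $\emptyset$ |

The symbol $\mathit{iniMor}$ denotes the empty function, and every other symbol denotes itself. Application forms terms, $u\cdot x=(u\;x)$, with these exceptions:

- $\mathit{def}\cdot x=M$ and $\mathit{inh}\cdot s=\mathrm{In}(s)$;
- $\mathit{fst}\cdot\langle x,y\rangle=\mathit{out}\cdot(\mathit{cons}\,\langle x,y\rangle)=x$;
- $\mathit{snd}\cdot\langle x,y\rangle=\mathit{nxt}\cdot(\mathit{cons}\,\langle x,y\rangle)=y$;
- for a function atom $g$, $g\cdot x=\widehat{g(x)}$ if $x$ is in the domain of $g$, and $g\cdot x=\emptyset$ otherwise.

**Theorem 5.1.** *$M$ is a model of $\Gamma_F$ with $A_M=A$, $B_M[a]=B[a]$, $L=\hat W$ and $U=\hat Z$. Its extracted algebra and coalgebra are isomorphic to the W-type and the M-type of $F$.*

*Proof.* *Step 1: constructors and sorts.* No exception applies to $\mathit{pair}$, $\mathit{Pair}$, $\mathit{depOf}$, $\mathit{DepSum}$, $\mathit{List}$, $\mathit{pcons}$ or $\mathit{cons}$, or to their partial applications. So these symbols act as free constructors. This gives the totality and injectivity of pairing, (Functional), (No Confusion), and the corresponding list axioms.

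Each pattern required to be a sort denotes a single term, and every term inhabits $\mathit{Sort}$. The table gives the required inhabitants of product sorts, of $P$ and of $\mathit{List}\;P$. The exceptions give (Definedness), the axioms for $\mathit{fst}$, $\mathit{snd}$ and $\mathit{iniMor}$, and (No Coconfusion.1–2).

*Step 2: codes.* If the term $u$ is not a function atom, then $u\cdot\mathit{Sort}\ne\emptyset$: it is $M$ for $\mathit{def}$ and $\mathit{inh}$, and $(u\;\mathit{Sort})$ otherwise. But $\mathit{Sort}$ is not a position, so a code applied to it gives $\emptyset$. Hence every code is a function atom.

Let $H$ be the set of terms of the form $\mathit{cons}\;x$. A function atom $g$ acts on exactly its domain, with values in $H$. Therefore
$$\mathit{Fun}_a(H)=Z^{B[a]},\qquad\text{with }|g|(b)=\widehat{g(b)}.\tag{2}$$

*Step 3: the remaining axioms.* By (2) and the bijectivity of $\zeta$, for all $Y\subseteq Z$,
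$$\mathit{Fun}_a(\hat Y)=Y^{B[a]},\qquad\Phi(\hat Y)=\widehat{\zeta^{-1}(FY)},\qquad\Phi(H)=\hat Z.$$
Every value of $\Phi$ is a subset of $H$, so every fixpoint of $\Phi$ is a subset of $\Phi(H)=\hat Z$. The fixpoints are thus exactly the sets $\hat Y$ with $Y=\zeta^{-1}(FY)$. The least is $\hat W$ and the greatest is $\hat Z$. This proves (No Junk) and (No Cojunk).

The map $g\mapsto|g|$ is a bijection from $\mathit{Fun}_a(\hat W)=W^{B[a]}$ to $\hat W^{B[a]}$. So (Ext) and (Tab) hold, by Lemma 4.1.

If $\zeta(z)=(a,g)$, then $\gamma(\hat z)=(a,\ b\mapsto\widehat{g(b)})$. So $z\mapsto\hat z$ is an isomorphism of coalgebras, and $(U,\gamma)$ is final. Theorem 4.3 gives (Bisimilarity) and (Realisation).

Hence $M$ is a model of $\Gamma_F$, and its extracted algebra is initial by Theorem 4.2. ∎

This completes the proof of the Main Theorem.

**Remark.** Making every term a sort is only a convenience. The proof also works if $\mathrm{In}(\mathit{Sort})$ is the closure under $\mathit{Pair}$ of the terms $\mathit{Sort}$, $\mathsf A$, $\mathsf B[a]$ for $a\in A$, $P$, $\mathit{List}\;P$, $\mu F$ and $\nu F$.

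## 6 Capturing the Parameters

Shapes and positions may themselves be specified by axioms, possibly using earlier data types. We now recover the corresponding results [8, Theorems 4.21 and B.6].

**Definition 6.1** (after [8, Definition 4.20]). A *parameter specification* is a finite sequence of declarations of the following kinds. Each refers only to earlier declarations, and the symbols it introduces are fresh.

- (Par) A sort symbol, with no axiom on its inhabitants.
- (Fin) A sort symbol whose inhabitants are exactly $n\ge0$ distinct constants.
- (Prod) A product sort $\mathit{Pair}\;s\;t$.
- (Fam) A family $\mathsf B$ over a sort $s$, given by equations $\mathsf B[a]=t$ between sort names. The declared sort $t$ is the same for all $a$, or is chosen by cases on $a$ when $s$ comes from (Fin), or by cases on the first component of $a$ when $s$ is a dependent sum over a (Fin) sort.
- (Sum) The sort $\mathit{DepSum}\;s\;\mathsf B$ of dependent pairs of such a family.
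- (Ind) For the container functor $G$ of such a family, the sorts $\mu G$ and $\nu G$, with the theories $\Gamma^\mu_G$ and $\Gamma^\nu_G$ respectively, over new symbols $\mathit{cons}_G,\mathit{out}_G,\mathit{nxt}_G$.

An *instance* chooses a set for each (Par) sort. Every declared sort then has an *intended set*, formed by the corresponding finite sets, products, sums, W-types and M-types.

**Theorem 6.2.** *Fix a parameter specification.*

1. *Every instance has a model in which each declared sort is interpreted, up to a canonical bijection, by its intended set.*
2. *If (Par) is not used, every model has this property, and the algebras and coalgebras extracted for the (Ind) declarations are isomorphic to the intended W-types and M-types.*

*Proof.* (1) Start with the empty function and the symbols other than $\mathit{iniMor}$ as atoms. Process the declarations in order.

- For (Par), let $\mathrm{In}(s)$ be a copy of the chosen set, added as new atoms.
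- For (Fin), (Prod) and (Sum), let $\mathrm{In}(s)$ be the required set of constants or pairs.
- For (Fam), add the exceptions $(\mathit{depOf}\;\mathsf B)\cdot a=t$ prescribed by its equations, for $a\in\mathrm{In}(s)$.
- For (Ind), the shapes and positions of $G$ are already sets of terms. Take their final coalgebra $Z_G$, and add the non-empty functions $B[a]\to Z_G$ as new function atoms. Define $\hat z$, the action of these atoms and of $\mathit{out}_G,\mathit{nxt}_G$, and the inhabitants of $P$, $\mathit{List}\;P$, $\mu G$, $\nu G$ as in Section 5, using $\mathit{cons}_G$.

Let $M$ be the set of terms over all these atoms. The symbols $\mathit{Sort}$, $\mathit{Pair}$, $\mathit{def}$, $\mathit{inh}$, $\mathit{fst}$, $\mathit{snd}$, $\mathit{iniMor}$ and the default clauses are treated as in Section 5.

The axioms of the first five kinds of declaration hold by construction. In particular, each $\mathsf B[a]$ is a sort. The other axioms of Step 1 hold as before.

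The inhabitants of declared sorts are parameter atoms, (Fin) constants, pairs or terms $\mathit{cons}_G\;x$, so $\mathit{Sort}$ is not among them. Hence $\mathit{Sort}$ is not a position, and the (Fam) exceptions do not change any $u\cdot\mathit{Sort}$. As in Step 2, every code is a function atom.

Fix $G$, and let $H$ be the set of terms $\mathit{cons}_G\;x$. A function atom added for another container takes its values outside $H$, so (2) holds for $G$. Step 3 now applies unchanged.

(2) Use induction on the declarations. For (Fin), the bijection is given by the axioms. For (Prod) and (Sum), it comes from the injectivity of pairing. These bijections respect constants and components. So the equations of (Fam) make each interpreted container isomorphic to the intended one, and their functors are naturally isomorphic. Theorems 4.2 and 4.3 then settle (Ind). ∎

## 7 Case Study: Moore Machines

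The functor $X\mapsto O\times X^I$ is specified by two (Par) sorts, a constant family and one (Ind) declaration. Its final coalgebra is $Z=O^{I^*}$ [11]. In the term model, a behaviour $z:I^*\to O$ is the term
$$\hat z=\mathit{cons}\,\langle z(\varepsilon),g\rangle,\qquad\text{where }g(i)(w)=z(iw).$$

For $O=\{o\}$ and $I=\{i\}$, there is just one non-empty function atom $g$. The inductive sort is empty, the coinductive sort has the single inhabitant $x=\mathit{cons}\,\langle o,g\rangle$, and $g\cdot i=x$. The term $x$ is finite, and its circularity is recorded in the application of $g$.

## 8 Conclusion

The adequacy of Lucanu's theories reduces to well-founded recursion and to the bisimulation criterion for finality. Their satisfiability follows from a term model in which the only codes are those put in as atoms. None of the arguments restricts the sets of shapes and positions, which may be empty or infinite.

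We have not revisited the other contributions of [8]: the derivation of proof principles within ML, the independence of the axioms, and the comparison of the two theories.
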